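# A Short Proof of the Few-Shot Transfer Bound for Pretrained Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the features of a pretrained classifier support few-shot learning of new classes. Galanti, György and Hutter bounded the error on new classes by the normalized within-class variance of the training features, plus remainders that decay with the number of training classes and with the number of samples per class. We give a short proof of their theorem. A few-shot problem drawn *without replacement* from the training data has exactly the distribution of a few-shot problem on new classes, so one ordinary margin bound replaces their two applications of a concentration theorem for nonlinear statistics. The resulting inequality is also stronger: its remainder does not involve the number of samples per class, the number of shots, or the feature dimension.

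## 1 Introduction

A common way to learn new classes from a handful of examples is to reuse the features of a network trained on many other classes. Each new class is represented by the mean of its embedded examples, and a test point is assigned to the closest mean. Galanti, György and Hutter (2022b), henceforth GGH, explained the success of this method through neural collapse (Papyan et al., 2020). Their main theorem says that if the classes are drawn independently from a common distribution, then a ReLU network of moderate norm that clusters its training data has small few-shot error on unseen classes.

Their proof first passes from new classes to the training classes, and then from the training classes to the training samples. Each passage uses a theorem of Maurer and Pontil (2019), estimates of first- and second-order differences of a nonlinear statistic, and a union bound over a grid of norms and margins. An eight-step geometric argument then bounds the empirical margin error.

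**Contributions.** We prove a stronger form of Theorem 1 of GGH with four simplifications.

1. Sampling without replacement makes the empirical few-shot loss an unbiased estimate of the loss on new classes. The second passage disappears.
2. The margin of a network is an average of the margins of its one-dimensional projections. Only scalar networks and scalar contraction are needed.
3. The margin parameter is placed inside the supremum, and the norm is removed by scaling. No grid is needed.
4. The triangle inequality and one use of Markov's inequality replace the geometric argument.

Beyond elementary facts, the proof uses three textbook inequalities: symmetrization, contraction and bounded differences. They are stated in Appendix A, and everything else is proved here.

### 1.1 Related Work

**Feature clustering and transfer.** The setting and the measure of clustering come from Galanti et al. (2022a) and GGH. From these papers we also take the reduction to pairs of classes, the soft-margin loss, and the use of second moments to control classification error. Luthra et al. (2026) give sharper few-shot bounds for a fixed representation, in terms of the moments of the classes being tested. Those bounds do not address the passage from training classes to new ones. To our knowledge, the argument of GGH is the only earlier one for the theorem considered here.

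**Learning from tasks and tuples.** Chen et al. (2020) showed, by a stability argument, that splitting tasks into support and query sets gives meta-learning bounds independent of the sample size within a task. Our first simplification is in the same spirit. Writing an average over pairs as an average over disjoint pairings is due to Hoeffding (1963). It was applied to ranking by Clémençon et al. (2008), to metric learning by Cao et al. (2016), and to contrastive learning by Hieu and Ledent (2025). Our concentration step follows the pattern of Cao et al., who also keep an offset inside the supremum.

**Complexity of networks.** The estimate for scalar networks is Theorem 1 of Golowich et al. (2018), on whose proof GGH also rely. We reproduce its short proof. Kozdoba and Mannor (2021) obtain dimension-free bounds by viewing a squared distance as an average over coordinates. We use the classical Gaussian formula for the unsquared distance, which keeps the bound linear in the norm of the network.

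### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb I$ for an indicator, and $\sigma(z)=\max\{z,0\}$. The average over ordered pairs of distinct indices in $[l]=\{1,\dots,l\}$ is $\operatorname{Avg}_{i\ne j}$. Samples are tuples and may have repeated entries. For a sample $S$ and a map $f$, set
$$
\mu_f(S)=\operatorname{Avg}_{x\in S}f(x),\qquad \operatorname{Var}_f(S)=\operatorname{Avg}_{x\in S}\|f(x)-\mu_f(S)\|^2 .
$$
The Rademacher complexity of a class $\mathcal H$ of real functions at points $\omega_1,\dots,\omega_N$ is
$$
R(\mathcal H)=\mathbb E_\epsilon\sup_{h\in\mathcal H}\sum_{t=1}^N\epsilon_t h(\omega_t),
$$
where the $\epsilon_t$ are independent uniform signs.

## 2 Problem Setup

Let $\mathcal X\subset\mathbb R^d$ with $B=\sup_{x\in\mathcal X}\|x\|<\infty$. A *class* is a distribution on $\mathcal X$, and $\mathcal D$ is a distribution over classes.

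To form the source data, draw $l$ independent classes $\tilde P_1,\dots,\tilde P_l\sim\mathcal D$, and then independent samples $\tilde S_i\sim\tilde P_i^m$. Thus $\tilde S_1,\dots,\tilde S_l$ are i.i.d.

A target task has $k\ge2$ fresh independent classes $P_c\sim\mathcal D$, with samples $S_c\sim P_c^n$. Given a feature map $f$, the nearest class-center rule assigns $x$ to an index $c$ minimizing $\|f(x)-\mu_f(S_c)\|$. Ties may be broken in any way. The *transfer error* $\mathcal L_{\mathcal D}(f)$ is the probability that this rule mislabels a fresh point from a uniformly chosen target class. This probability includes the draw of the target classes and their samples.

**Network architectures.** Let $\mathcal F$ be the set of all depth-$q$ ReLU networks $f:\mathbb R^d\to\mathbb R^p$ of arbitrary widths, with norm $\mathcal C(f)$:
$$
f(x)=W^q\sigma(W^{q-1}\cdots\sigma(W^1x)),\qquad \mathcal C(f)=\prod_{s=1}^q\|W^s\|_F .
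$$
Then $\|f(x)\|\le\mathcal C(f)B$ on $\mathcal X$. Let $\mathcal F_1=\{f\in\mathcal F:\mathcal C(f)\le1\}$, and let $\mathcal G_1$ be the corresponding set of networks with scalar output. The suprema below are measurable, since by continuity they can be restricted to rational parameters.

## 3 Neural Collapse

For a given $f$, abbreviate
$$
\mu_i=\mu_f(\tilde S_i),\qquad v_i=\operatorname{Var}_f(\tilde S_i),\qquad \Lambda_{ij}=\|\mu_i-\mu_j\|,\qquad \Lambda=\min_{i\ne j}\Lambda_{ij}.
$$
Note that $\Lambda_{ij}\le2\mathcal C(f)B$. All bounds are read as infinite when $\Lambda=0$, so the proofs assume $\Lambda>0$.

**Variability collapse.** Clustering is measured by the *class-distance normalized variance* (CDNV),
$$
V_f(\tilde S_i,\tilde S_j)=v_i/\Lambda_{ij}^2 .
$$

**Separability.** A second measure, used only in Theorem 2, is the fraction $E_\Delta(f;\tilde S_i,\tilde S_j)$ of points $x\in\tilde S_i$ with $\|f(x)-\mu_j\|\le\|f(x)-\mu_i\|+\Delta$.

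## 4 Generalization Bounds for Transfer Learning

Our main result bounds the transfer error by the average CDNV and a single remainder.

**Theorem 1.** *Let $\delta\in(0,1)$, $l\ge2$ and $1\le n<m$, and set*
$$
\beta=\frac{B}{\sqrt l}\Big(42\sqrt q+\sqrt{2\log(1/\delta)}\Big).
$$
*With probability at least $1-\delta$ over the source classes and samples, every $f\in\mathcal F$ satisfies*
$$
\mathcal L_{\mathcal D}(f)\le(k-1)\left(36\operatorname{Avg}_{i\ne j}V_f(\tilde S_i,\tilde S_j)+\frac{3\,\mathcal C(f)\,\beta}{\Lambda}\right).
$$

To compare with GGH, put $\kappa=m/(m-n)$ and $A=(\lceil\mathcal C(f)\rceil+1)\big(|\log\frac{\Lambda}{40B}|+2\big)$. Their Theorem 1 asserts that for $n\le\sqrt m$, with the same probability and for all $f$,
$$
\begin{aligned}
\frac{\mathcal L_{\mathcal D}(f)}{k-1}\le{}&C_1\kappa\operatorname{Avg}_{i\ne j}V_f(\tilde S_i,\tilde S_j)+\kappa\delta^2\\
&+\frac{\lceil\mathcal C(f)\rceil B\kappa}{\Lambda\sqrt{m-n}}\Big(C_2n^2\sqrt{(q+\log p)\log m}+C_3\sqrt{\log(l^2A^2/\delta)}\Big)\\
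&+C_4\frac{\lceil\mathcal C(f)\rceil B}{\Lambda\sqrt l}\Big(\sqrt{(q+\log p)\log l}+\sqrt{\log(A/\delta)}\Big).
\end{aligned}\tag{1}
$$
Their hypothesis gives $n<m$ unless $m=n=1$, in which case (1) is vacuous. We have $\kappa\ge1$, $A\ge1$ and $126\le152\sqrt{\log2}$. Hence **Theorem 1 implies (1) with $C_1=36$, $C_4=152$ and any $C_2,C_3\ge0$.** These constants are smaller than the explicit ones in GGH. Both $\kappa\delta^2$ and the whole middle line can be deleted, which confirms their suspicion that the growth in $n$ came from the method of proof.

GGH also state two variants. Their Theorem 3 multiplies the CDNV in (1) by a factor of at least $1/s$, where $s=p$ if the embedded source samples are spherically symmetric, and $s=1$ otherwise. This also follows from Theorem 1. The case $s=1$ is immediate. For $p\ge2$, a finite set invariant under all rotations about its mean is a single point, so its CDNV is zero. We make no claim under weaker notions of symmetry.

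The other variant replaces the leading CDNV term by a margin error. Our argument gives the following version.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-\delta$, all $f\in\mathcal F$ and $\phi>0$ satisfy*
$$
\frac{\mathcal L_{\mathcal D}(f)}{k-1}\le\operatorname{Avg}_{i\ne j}\left[E_{\phi\Lambda}(f;\tilde S_i,\tilde S_j)+\frac{16}{\phi^2n}\,\frac{\Lambda_{ij}^2}{\Lambda^2}V_f(\tilde S_i,\tilde S_j)\right]+\frac{2\,\mathcal C(f)\,\beta}{\phi\Lambda}.
$$

Theorem 2 of GGH has $1/n^2$ where we have $1/n$. That exponent arises in their Appendix C, where the variance of a mean of $n$ independent points is divided by $n^2$ instead of $n$. Appendix E below shows that the statement with $1/n^2$ is false. This has no bearing on (1).

## 5 Main Components of the Analysis

We first make the observation on which the proof rests. We then state three lemmas, proved in Appendices B–D, and deduce the theorems.

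### 5.1 Source and Target Episodes

An *episode* is a triple $(x,S,S')\in\mathcal X\times\mathcal X^n\times\mathcal X^n$. Its *margin* under $f$ is
$$
\rho_f(x,S,S')=\|f(x)-\mu_f(S')\|-\|f(x)-\mu_f(S)\|.
$$
To form a *target episode* $\omega$, draw independent $P,P'\sim\mathcal D$, and then $(x,S)\sim P^{n+1}$ and $S'\sim(P')^n$. A point is mislabeled only if one of the $k-1$ wrong centers is at least as close as the correct one. Therefore
$$
\mathcal L_{\mathcal D}(f)\le(k-1)\Pr[\rho_f(\omega)\le0].\tag{2}
$$

For $i\ne j$, form a *source episode* $\omega_{ij}$ by reading $(x,S)$ from $n+1$ distinct positions of $\tilde S_i$, and $S'$ from $n$ distinct positions of $\tilde S_j$. The positions are chosen uniformly, independently of the data and independently for each pair $(i,j)$. We write $\hat{\mathbb E}$ and $\hat\Pr$ for expectation and probability over the positions, with the data fixed.

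Given $\tilde P_i$, entries at distinct positions of $\tilde S_i$ are independent draws from $\tilde P_i$. So, over the joint randomness of the classes, samples and positions:

> $(\ast)$ Each $\omega_{ij}$ has the same distribution as $\omega$, and source episodes on disjoint pairs of indices are mutually independent.

### 5.2 Generalization to New Classes

The first lemma shows that, up to a constant, margins are no more complex than scalar networks, whatever $n$ and $p$ are.

**Lemma 3.** *At any $N$ episodes, $R(\{\rho_f:f\in\mathcal F_1\})\le11B\sqrt{qN}$.*

This lemma also repairs a step in Appendix A of GGH. There each output coordinate receives its own sign, and the resulting complexity of $\mathcal F_1$ at $l$ points is bounded by $B\sqrt{2l(q\log2+\log p)}$. For $q=1$ and orthonormal inputs that complexity equals $\sqrt{lp}$, so the step fails for large $p$. We never use that quantity.

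Together with $(\ast)$, Lemma 3 gives a margin bound that leads directly from the source samples to new classes.

**Lemma 4.** *In the setting of Theorem 1, with probability at least $1-\delta$, all $f\in\mathcal F$ and $0<\Delta\le\mathcal C(f)B$ satisfy*
$$
\mathcal L_{\mathcal D}(f)\le(k-1)\left(\operatorname{Avg}_{i\ne j}\hat\Pr[\rho_f(\omega_{ij})<\Delta]+\frac{\mathcal C(f)\,\beta}{\Delta}\right).
$$

### 5.3 Bounding the Few-Shot Margin Error

The last lemma holds for every source dataset and every feature map. Theorem 1 needs only part (a).

**Lemma 5.** *Let $i\ne j$ and $\Delta>0$.*

*(a) If $\Delta\le\Lambda_{ij}/3$, then $\hat\Pr[\rho_f(\omega_{ij})<\Delta]\le27V_f(\tilde S_i,\tilde S_j)+9V_f(\tilde S_j,\tilde S_i)$.*

*(b) In all cases, $\hat\Pr[\rho_f(\omega_{ij})<\Delta]\le E_{2\Delta}(f;\tilde S_i,\tilde S_j)+2(v_i+v_j)/(n\Delta^2)$.*

### 5.4 Proofs of Theorems 1 and 2

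Work on the event of Lemma 4. That lemma is uniform in $\Delta$, so $\Delta$ may depend on $f$ and on the data.

For Theorem 1, take $\Delta=\Lambda/3\le\mathcal C(f)B$ and average Lemma 5(a) over ordered pairs. The two CDNV terms have the same average, which gives the coefficient $27+9=36$. ∎

For Theorem 2, take $\Delta=\phi\Lambda/2$. If $\Delta\le\mathcal C(f)B$, average Lemma 5(b) and substitute $v_i=\Lambda_{ij}^2V_f(\tilde S_i,\tilde S_j)$. Otherwise $\phi\Lambda>\Lambda_{ij}$ for all pairs, so every $E_{\phi\Lambda}$ equals $1$ and the bound is trivial. ∎

## 6 Conclusions

The transfer bound of GGH is an ordinary margin bound in which the examples are episodes. The source data contain $\lfloor l/2\rfloor$ independent target episodes as soon as each class has $n+1$ samples, and this is why only the number of classes enters the remainder. Like the original, the bound depends on a product of Frobenius norms and can be numerically loose for practical networks.

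## Appendix A. Standard Inequalities

**Symmetrization** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). If $\omega_1,\dots,\omega_N$ are i.i.d. copies of $\omega$ and $\mathcal H$ is uniformly bounded, then
$$
\mathbb E\sup_{h\in\mathcal H}\Big(\mathbb Eh(\omega)-\frac1N\sum_th(\omega_t)\Big)\le\frac2N\,\mathbb ER(\mathcal H).
$$

**Contraction** (Ledoux and Talagrand, 1991, inequality (4.20)). Let $T\subset\mathbb R^N$ be bounded, let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\psi(0)=0$, and let $\Phi:\mathbb R\to\mathbb R$ be convex and increasing. Then
$$
\mathbb E\,\Phi\Big(\sup_{z\in T}\sum_t\epsilon_t\psi(z_t)\Big)\le\mathbb E\,\Phi\Big(\sup_{z\in T}\sum_t\epsilon_tz_t\Big).
$$
In particular, $R(\psi\circ\mathcal H)\le R(\mathcal H)$.

**Bounded differences** (Boucheron et al., 2013, Theorem 6.2 and its proof). Suppose that $Z$ is a function of $N$ independent variables and changes by at most $c$ when one of them is replaced. Then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2Nc^2/8}$ for $\lambda>0$. Consequently, $Z\le\mathbb EZ+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.

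We also use $R(\mathcal H+\mathcal H')\le R(\mathcal H)+R(\mathcal H')$ and $R(c\mathcal H)=|c|R(\mathcal H)$, which are immediate from the definition.

## Appendix B. Proof of Lemma 3

We reduce the lemma to the following estimate of Golowich et al. (2018), whose proof is recalled at the end of this appendix. At any $N$ points of $\mathcal X$,
$$
R(\mathcal G_1)\le R_0:=\big(1+\sqrt{2q\log2}\big)B\sqrt N.\tag{3}
$$

**Reduction to one dimension.** Let $\gamma$ be a standard Gaussian vector in $\mathbb R^p$ and let $f\in\mathcal F_1$. Since $\|z\|=\sqrt{\pi/2}\,\mathbb E|\gamma^\top z|$ for every $z\in\mathbb R^p$,
$$
\rho_f=\sqrt{\pi/2}\;\mathbb E_\gamma\,\rho_{\gamma^\top f}.
$$
The scalar network $\gamma^\top f$ has last layer $\gamma^\top W^q$, and $\mathbb E\|\gamma^\top W^q\|^2=\|W^q\|_F^2$. Hence $\mathbb E_\gamma\,\mathcal C(\gamma^\top f)\le1$.

Fix the signs and set $M=\sup_{g\in\mathcal G_1}\sum_t\epsilon_t\rho_g(\omega_t)$. This is nonnegative because $0\in\mathcal G_1$. As $\rho_{cg}=c\rho_g$ for $c\ge0$,
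$$
\sum_t\epsilon_t\rho_f(\omega_t)\le\sqrt{\pi/2}\;\mathbb E_\gamma\big[\mathcal C(\gamma^\top f)\big]\,M\le\sqrt{\pi/2}\,M .
$$

**Scalar margins.** For $g\in\mathcal G_1$ we have $\rho_g=|g(x)-\mu_g(S')|-|g(x)-\mu_g(S)|$. Each expression inside an absolute value is a linear combination of evaluations of $g$, with coefficients of total absolute value $2$. By contraction, subadditivity and (3), each of the two terms has complexity at most $2R_0$. Thus $\mathbb E_\epsilon M\le4R_0$, and
$$
R(\{\rho_f:f\in\mathcal F_1\})\le4\sqrt{\pi/2}\,R_0\le11B\sqrt{qN}.\qquad∎
$$

**Proof of (3), following Golowich et al.** By homogeneity we may assume that every layer has Frobenius norm at most $1$. Put $u_0(x)=x$ and $u_s=\sigma(W^su_{s-1})$. Let $Y_s$ be the supremum of $\|\sum_t\epsilon_tu_s(x_t)\|$ over the weights, so that $R(\mathcal G_1)\le\mathbb EY_{q-1}$.

The squared norms of the rows of $W^s$ sum to at most $1$. Pulling each row norm out of $\sigma$ gives
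$$
Y_s\le\sup_{u_{s-1},\ \|w\|=1}\Big|\sum_t\epsilon_t\,\sigma\big(w^\top u_{s-1}(x_t)\big)\Big| .
$$
For $\lambda>0$, the inequality $e^{|z|}\le e^z+e^{-z}$, the symmetry of the signs, and contraction yield $\mathbb Ee^{\lambda Y_s}\le2\,\mathbb Ee^{\lambda Y_{s-1}}$.

The variable $Y_0=\|\sum_t\epsilon_tx_t\|$ has mean at most $B\sqrt N$ and changes by at most $2B$ when one sign is flipped. By Jensen's inequality and bounded differences,
$$
\mathbb EY_{q-1}\le\frac1\lambda\log\big(2^q\,\mathbb Ee^{\lambda Y_0}\big)\le\frac{q\log2}{\lambda}+B\sqrt N+\frac{\lambda B^2N}{2}.
$$
Minimizing over $\lambda$ gives (3). ∎

## Appendix C. Proof of Lemma 4

Let $h_{f,\Delta}=\sigma(\Delta-\sigma(\rho_f))$, which is $\Delta$ times the usual soft-margin loss. It satisfies
$$
\Delta\,\mathbb I[\rho_f\le0]\le h_{f,\Delta}\le\Delta\,\mathbb I[\rho_f<\Delta].\tag{4}
$$
The functions in $\mathcal H=\{h_{f,\Delta}:f\in\mathcal F_1,\ 0<\Delta\le B\}$ take values in $[0,B]$. At any $N$ episodes, two contractions and Lemma 3 give
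$$
R(\mathcal H)\le B\,\mathbb E\Big|\sum_t\epsilon_t\Big|+R(\{\rho_f:f\in\mathcal F_1\})\le12B\sqrt{qN}.\tag{5}
$$
Consider the following function of the source samples:
$$
Z=\sup_{h\in\mathcal H}\Big(\mathbb Eh(\omega)-\operatorname{Avg}_{i\ne j}\hat{\mathbb E}h(\omega_{ij})\Big).
$$

**The mean of $Z$.** Let $N=\lfloor l/2\rfloor\ge l/3$. For a permutation $\tau$ of $[l]$ and $t\in[N]$, put $\omega_t^\tau=\omega_{\tau(2t-1),\tau(2t)}$. As $\tau$ ranges over all permutations, every ordered pair occurs equally often, so
$$
\operatorname{Avg}_{i\ne j}h(\omega_{ij})=\operatorname{Avg}_\tau\frac1N\sum_th(\omega_t^\tau).
$$
By $(\ast)$, for each fixed $\tau$ the episodes $\omega_1^\tau,\dots,\omega_N^\tau$ are i.i.d. copies of $\omega$. Move $\operatorname{Avg}_\tau$ and $\hat{\mathbb E}$ outside the supremum, and then apply symmetrization and (5):
$$
\mathbb EZ\le\operatorname{Avg}_\tau\mathbb E\sup_{h\in\mathcal H}\Big(\mathbb Eh(\omega)-\frac1N\sum_th(\omega_t^\tau)\Big)\le24B\sqrt{q/N}\le42B\sqrt{q/l}.
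$$

**Concentration.** Each of the $l$ independent samples $\tilde S_i$ enters a fraction $2/l$ of the ordered pairs. Replacing it therefore changes $Z$ by at most $2B/l$. With probability at least $1-\delta$,
$$
Z\le\mathbb EZ+B\sqrt{2\log(1/\delta)/l}\le\beta .
$$

**Rescaling.** On this event, take any $f\in\mathcal F$ and $0<\Delta\le\mathcal C(f)B$. By homogeneity, $h_{f,\Delta}/\mathcal C(f)=h_{f/\mathcal C(f),\,\Delta/\mathcal C(f)}$ belongs to $\mathcal H$. So (4) gives
$$
\Delta\Pr[\rho_f(\omega)\le0]\le\Delta\operatorname{Avg}_{i\ne j}\hat\Pr[\rho_f(\omega_{ij})<\Delta]+\mathcal C(f)\,\beta .
$$
Divide by $\Delta$ and apply (2). ∎

## Appendix D. Proof of Lemma 5

For $\omega_{ij}=(x,S,S')$, put
$$
a=\|f(x)-\mu_i\|,\qquad b=\|\mu_f(S)-\mu_i\|,\qquad b'=\|\mu_f(S')-\mu_j\|.
$$

**(a)** Each point of the episode is uniformly distributed over its source sample. Hence $\hat{\mathbb E}a^2=v_i$ and, by convexity, $\hat{\mathbb E}b^2\le v_i$ and $\hat{\mathbb E}b'^2\le v_j$. The triangle inequality and Cauchy–Schwarz give
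$$
\rho_f(\omega_{ij})\ge(\Lambda_{ij}-a-b')-(a+b)\ge\Lambda_{ij}-2\sqrt{2a^2+b^2+b'^2}.
$$
A margin below $\Lambda_{ij}/3$ thus forces $2a^2+b^2+b'^2>\Lambda_{ij}^2/9$. By Markov's inequality, this has probability at most $9(3v_i+v_j)/\Lambda_{ij}^2$. ∎

**(b)** The centered features at two distinct random positions of $\tilde S_i$ have expected inner product $-v_i/(m-1)\le0$. Hence $\hat{\mathbb E}b^2\le v_i/n$, and likewise $\hat{\mathbb E}b'^2\le v_j/n$. Also,
$$
\rho_f(\omega_{ij})\ge\|f(x)-\mu_j\|-\|f(x)-\mu_i\|-b-b' .
$$
If the margin is below $\Delta$, then either $x$ is counted by $E_{2\Delta}(f;\tilde S_i,\tilde S_j)$ or $b+b'>\Delta$. The latter event has probability at most $2\hat{\mathbb E}[b^2+b'^2]/\Delta^2$. ∎

## Appendix E. The Factor $1/n$ in Theorem 2

This appendix is not needed for either theorem. For $k=2$, Theorem 2 of GGH asserts that, with probability at least $1-\delta$,
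$$
\mathcal L_{\mathcal D}(f)\le K_1\kappa\operatorname{Avg}_{i\ne j}\Big[E_{\phi\Lambda}(f;\tilde S_i,\tilde S_j)+\frac{K_2\,v_i}{\phi^2n^2\Lambda^2}\Big]+\kappa\delta^2+\mathrm{Rem}.\tag{6}
$$
Here $\mathrm{Rem}$ has the form of the last two lines of (1), with $\phi\Lambda$ in place of $\Lambda$. We show that no absolute constants make this true.

Fix $n>12$, $\delta=1/n$ and $\phi=1/6$, and let $m=l\to\infty$. Put $r=\lceil24\log l\rceil$ and let $f$ be the identity on $\mathbb R^{r+1}$, so $q=1$ and $\mathcal C(f)=\sqrt{r+1}$. A class is specified by a uniform $\theta\in\{\pm r^{-1/2}\}^r$. Its samples equal the outlier $(\theta,3n)$ with probability $n^{-2}$, and $(\theta,0)$ otherwise. Thus $B\le3n+1$.

**The left side of (6).** Suppose $S$ contains exactly one outlier, $x$ is not an outlier, and $S'$ contains none. Then the correct center is at distance $3$ from $x$, and the wrong one is at distance at most $2$. Hence
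$$
\mathcal L_{\mathcal D}(f)\ge n^{-1}(1-n^{-2})^{2n}\ge\frac1{2n}.
$$

**The right side of (6).** By Hoeffding's inequality, $\Pr[\theta_i^\top\theta_j>1/2]\le e^{-r/8}\le l^{-3}$, and a given source sample has outlier fraction above $2/n^2$ with probability at most $e^{-2m/n^4}$. So, with probability tending to one, all $\|\theta_i-\theta_j\|\ge1$ and all outlier fractions are at most $2/n^2$.

On this event, $1\le\Lambda\le3$ and $v_i\le18$. A non-outlier lies within $6/n<1/2$ of its own class mean and at distance at least $1$ from every other class mean. Since $\phi\Lambda\le1/2$, we get $E_{\phi\Lambda}\le2/n^2$. Moreover, $\kappa\to1$ and $\mathrm{Rem}\to0$. The right side of (6) is therefore at most
$$
(2K_1+648K_1K_2+1)/n^2+o(1).
$$
For a sufficiently large fixed $n$ this is eventually below $1/(2n)$, so (6) fails with probability tending to one. ∎
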